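\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]

\title{Algebraic and Transcendental Growth Rates of Random Regular Factor Graph Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\maketitle

\begin{abstract}
Mori expressed the annealed free energy of a random regular factor graph ensemble through homogeneous fixed points of belief propagation (BP).
For a factor with rational values, this forces the growth rate of the expected partition function to be an algebraic number.
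We show that there is no other restriction.
For all degrees $l,r\ge2$ except $l=r=2$, every positive algebraic number is both the annealed and the quenched growth rate of some positive symmetric rational factor.
On every connected regular protograph with such degrees, the positive annealed growth rates of constraint satisfaction problems are also exactly the positive algebraic numbers.
We then construct a symmetric integer factor with hard constraints on the $(5,5)$-regular ensemble.
Along sizes divisible by $5$, its Gibbs distribution is replica symmetric in the sense of pairwise decorrelation, and its quenched growth rate is transcendental.
Hence no homogeneous BP fixed point gives its quenched free energy.
\end{abstract}

\section{Introduction}
The annealed free energy is the standard upper bound on the quenched free energy of a random factor graph.
Vontobel computed it for protograph ensembles in terms of the Bethe free energy~\cite{vontobel}.
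Mori computed it for regular, irregular and Poisson ensembles as a maximum over fixed points of belief propagation (BP)~\cite{mori}; see also~\cite{dmss} for pairwise models.
He deduced that the quenched and annealed free energies of a regular ensemble with a symmetric factor agree whenever the replica symmetric formula is correct.

This paper asks how far these two results can be improved.
The BP equations are polynomial, so a factor with rational values has an algebraic annealed growth rate.
A simpler description, for instance as the top eigenvalue of a rational transfer matrix, would restrict these numbers further.
Such restrictions exist in one dimension, where Lind proved that the growth rates of constraint satisfaction problems (CSPs) are the roots of Perron numbers~\cite{lind}.
On $\mathbb{Z}^d$ with $d\ge2$, Hochman and Meyerovitch proved that their logarithms are the nonnegative numbers computable from above~\cite{hm}.
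Related constructions give Tur\'an densities of large algebraic degree~\cite{lp} and Shannon capacities smaller than one of their conjugates~\cite{shannon}.
We know of no earlier classification for random factor graphs.

The second result of~\cite{mori} assumes a formula for the free energy.
In rigorous work, replica symmetry usually means instead that two random variable nodes are asymptotically independent under the Gibbs distribution.
For positive factors, Coja-Oghlan and Perkins derived the BP equations and the Bethe formula from this property, assumed on slightly percolated regular graphs~\cite{cp}.
For the hard-core model, Chen, Wang and Zhang derived the replica symmetric free energy from a geometric form of replica symmetry~\cite{cwz}.
One may therefore hope that decorrelation always makes the quenched free energy equal to the value of some fixed point in~\cite{mori}.

Our first main result is that every positive algebraic number is an annealed growth rate, for all degrees $l,r\ge2$ except $l=r=2$.
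It is realized by a rational factor on the regular ensemble, and by a CSP on any connected regular protograph with these degrees.
In particular, a growth rate need not dominate its conjugates.
Our second main result is a regular ensemble with a symmetric integer factor which, along sizes divisible by $5$, is decorrelated and has a transcendental quenched growth rate.
The factor has zeros, as~\cite{mori} permits, so the hope above fails in the generality of that paper.

\section{Regular ensembles, annealed free energy and tensor norms}
Let $l,r\ge2$.
The $(l,r)$-regular ensemble has $N$ variable nodes with $l$ sockets each and $lN/r$ factor nodes with $r$ ordered sockets each.
The sockets of the two sides are matched uniformly at random, and multiple edges are allowed.
A \emph{factor} is a nonzero function $f:\X^r\to\mathbb{R}_{\ge0}$ on a finite alphabet $\X$.
It is \emph{rational} if its values are rational, and \emph{symmetric} if it is invariant under permutations of its arguments.
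Put
\begin{equation*}
Z:=\sum_{\pmb{x}\in\X^N}\prod_a f(\pmb{x}_{\partial a}),\qquad
\lambda(f):=\limsup_{N\to\infty}\E[Z]^{1/N}.
\end{equation*}
We call $\lambda(f)$ the \emph{annealed growth rate}.
The \emph{quenched growth rate} is $\exp(\lim\frac1N\E[\log Z])$, when the limit exists.

Let $v(x)$ count the variable nodes of value $x$, and let $u(\pmb{x})$ count the factor nodes which see $\pmb{x}\in\X^r$.
For consistent types $v$ and $u$, the expected number of assignments is the following ratio of multinomial coefficients~\cite[Sec.~III]{mori}.
\begin{equation}\label{eq:count}
\E[N(v,u)]=\binom{N}{v}\binom{lN/r}{u}\binom{lN}{lv}^{-1}.
\end{equation}
For a distribution $\mu$ on $\X^r$, let $\mu_1,\dots,\mu_r$ be its marginals and $\nu$ their average.
Then~\eqref{eq:count} gives
\begin{equation}\label{eq:ann}
\log\lambda(f)=\max_\mu\Big\{\frac lr\Big(\Ent(\mu)+\sum\mu\log f\Big)-(l-1)\Ent(\nu)\Big\}
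\end{equation}
where $\Ent$ denotes entropy.
For positive $f$, the upper limit defining $\lambda(f)$ is a limit.

Write $f[a_1,\dots,a_r]:=\sum_{\pmb{x}}f(\pmb{x})\prod_ja_j(x_j)$.
Products and powers of functions on $\X$ are pointwise.
The \emph{homogeneous BP fixed points} are the stationary points of
\begin{equation*}
\Phi(m,\hat m):=f[m,\dots,m]^{l/r}\,\frac{\sum\hat m^l}{(\sum m\hat m)^l}
\end{equation*}
at which $m,\hat m\ge0$ and all three sums are positive.
Mori's formula states that $\lambda(f)$ is the largest value of $\Phi$ at these points~\cite[Thm.~2]{mori}.

We use an equivalent form. Let $p:=l/(l-1)$ and
\begin{align*}
\rho(f)&:=\max_{\|a\|_p\le1}f[a,\dots,a],\\
\bar\rho(f)&:=\max_{\|a_1\|_p,\dots,\|a_r\|_p\le1}f[a_1,\dots,a_r].
\end{align*}
A factor is \emph{tight} if it is symmetric and $\rho(f)=\bar\rho(f)$.
\begin{lemma}\label{lem:norm}
For every factor, $\lambda(f)=\rho(f)^{l/r}$ and
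\begin{equation}\label{eq:J}
\log\bar\rho(f)=\max_\mu\Big\{\Ent(\mu)+\sum\mu\log f-\frac1p\sum_{j=1}^r\Ent(\mu_j)\Big\}.
\end{equation}
If $f$ is positive and tight, its quenched growth rate is $\lambda(f)$, and $Z^{1/N}\to\lambda(f)$ in probability.
\end{lemma}
For $r=2$, the norm formula and its use in the second moment method are due to Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{gsv}.
\begin{lemma}\label{lem:alg}
If $f$ is rational, then $\lambda(f)$ and the value of $\Phi$ at every homogeneous BP fixed point are algebraic.
\end{lemma}
Both lemmas are proved in Appendix~\ref{apdx:basic}.

\section{Annealed growth rates of regular ensembles}
From now on we assume that $(l,r)\ne(2,2)$.
Equivalently, $(l-1)(r-1)\ge2$, or $r>p$.
\begin{theorem}\label{thm:all}
A number $\lambda>0$ is the annealed growth rate of a rational factor on the $(l,r)$-regular ensemble if and only if it is algebraic.
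The factor can be chosen positive and tight, on an alphabet depending on $\lambda$.
Its quenched growth rate is then also $\lambda$.
\end{theorem}

The construction uses a magnetic field $h:\X\to\mathbb{R}_{>0}$.
Let $\bar\rho(f,h)$ be the maximum of $f[ha_1,\dots,ha_r]$ subject to $\sum h|a_j|^p\le1$ for all $j$.
Let $\rho(f,h)$ be the same maximum with $a_1=\dots=a_r$.
Multiplying $h$ by $t$ multiplies both by $t^{r/l}$.
If $h$ is integer valued, they equal $\bar\rho$ and $\rho$ of the factor obtained by making $h(x)$ copies of each symbol $x$.
Indeed, averaging over the copies preserves the form and does not increase the norm.

Since $f\ge0$, the maximum $c=\bar\rho(f,h)$ is attained at nonnegative vectors $a_j=y_j^{l-1}$.
The function $|a|^p$ is continuously differentiable, so every such maximizer satisfies the Lagrange equations
\begin{equation}\label{eq:lag}
f[hy_1^{l-1},\dots,\,\cdot\,,\dots,hy_r^{l-1}]=cy_j,\qquad\sum hy_j^l=1
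\end{equation}
where the dot is a free argument in position $j$.
For symmetric $f$ and equal $y_j$, these are the BP equations
\begin{equation}\label{eq:bp}
f[\,\cdot\,,hy^{l-1},\dots,hy^{l-1}]=cy,\qquad\sum hy^l=1.
\end{equation}

Split $\X$ into halves $\X_1$ and $\X_2$ of equal size.
Let $h_0:=1/|\X_1|$, and let $f_0$ be the indicator that all $r$ arguments lie in the same half.
Near this ferromagnet, two solutions of~\eqref{eq:bp} determine the growth rate.
\begin{lemma}\label{lem:two}
There are $\delta\in(0,1/2)$ and an open neighborhood $\mathcal{U}$ of $(f_0,h_0)$ with the following property.
Let $(f,h)\in\mathcal{U}$, with $f$ nonnegative and symmetric.
For $k=1,2$, equation~\eqref{eq:bp} has exactly one real solution $(y,c_k)$ with $\|y-1_{\X_k}\|_\infty<\delta$ and $c_k>0$.
Moreover, $\rho(f,h)=\bar\rho(f,h)=\max\{c_1,c_2\}$.
\end{lemma}
Appendices~\ref{apdx:two} and~\ref{apdx:all} prove Lemma~\ref{lem:two} and Theorem~\ref{thm:all}.
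The difficulty is that every Galois conjugate of a solution of~\eqref{eq:bp} is again a solution, possibly with a much larger $c$.
We arrange that the unwanted conjugates of $y$ are complex and very large, while cancellation keeps $\sum hy^l=1$.
The left side of the first equation has degree $(l-1)(r-1)\ge2$ in $y$.
A tiny change of $f$ therefore gives such a conjugate any prescribed $c$.

\begin{remark}
The case $l=r=2$ must be excluded.
There $\lambda(f)$ is the top eigenvalue of the rational symmetric matrix $(f+f^{\mathsf T})/2$, so its conjugates are real and at most $\lambda(f)$ in modulus.
\end{remark}

The construction has two coexisting phases, and this cannot be avoided in general.
\begin{proposition}\label{prop:even}
Let $l$ be even, and let $f$ be positive, symmetric and rational.
If the optimal $\nu$ in~\eqref{eq:ann} is unique, then all real conjugates of $\lambda(f)^r$ lie in $[0,\lambda(f)^r]$.
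\end{proposition}
For such factors, the growth rate $2-\sqrt2$ thus forces phase coexistence.
Appendix~\ref{apdx:even} contains the proof.

\section{Constraint satisfaction problems and protograph ensembles}
A CSP is a model whose factors take values in $\{0,1\}$.
Every nonzero CSP factor has $\lambda(f)\ge r^{1-l}$, as one sees by taking $a$ uniform on the symbols of one allowed tuple.
So Theorem~\ref{thm:all} cannot hold for CSPs as it stands.
It holds up to an integer multiple.
\begin{theorem}\label{thm:csp}
For every algebraic $\lambda>0$ there is a positive integer $m_0$ such that, for every positive multiple $m$ of $m_0$, some tight CSP factor has annealed growth rate $m\lambda$.
\end{theorem}

Protographs allow us to remove the multiple.
A protograph is a fixed factor graph, here connected and $(l,r)$-regular with $N_0$ variable nodes, whose factors $f_a$ may differ.
A random $M$-cover has $M$ copies of each node, and each edge is replaced by an independent uniform matching between the copies.
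Its annealed growth rate is $\limsup_M\E[Z]^{1/(MN_0)}$.
Vontobel~\cite{vontobel} proved that this equals $Z_{\rm B}^{1/N_0}$, where
\begin{multline}\label{eq:ZB}
\log Z_{\rm B}:=\max_b\Big\{\sum_a\Big(\Ent(b_a)+\sum b_a\log f_a\Big)\\
-(l-1)\sum_i\Ent(b_i)\Big\}.
\end{multline}
The maximum is over distributions $b_a$ on $\X^r$ and $b_i$ on $\X$ whose marginals agree along every edge.
\begin{theorem}\label{thm:proto}
Fix any connected $(l,r)$-regular protograph.
The positive annealed growth rates of CSPs on it are exactly the positive algebraic numbers.
\end{theorem}
Both theorems are proved in Appendix~\ref{apdx:csp}.

\begin{remark}
Take one variable node and $d\ge2$ factor nodes of degree two.
A CSP on this protograph is a nearest-neighbor subshift of finite type over the free group of rank $d$.
Bowen's $f$-invariant of an invariant measure with marginals $b$ is at most $\sum_a\Ent(b_a)-(2d-1)\Ent(b_i)$, with equality for Markov chains~\cite{bowen}.
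Hence the maximal $f$-invariants of those subshifts which carry an invariant measure are exactly the logarithms of the positive algebraic numbers.
This is a free group counterpart of~\cite{lind} and~\cite{hm}.
\end{remark}

\section{Replica symmetric ensemble with transcendental growth rate}
Let $\pi_i$ and $\pi_{ij}$ be the marginals of the Gibbs distribution on one and two variables.
As in~\cite{cp}, we call the model \emph{replica symmetric} if
\begin{equation}\label{eq:RS}
\frac1{N^2}\sum_{i,j}\E\,\|\pi_{ij}-\pi_i\otimes\pi_j\|_{\rm TV}\to0.
\end{equation}
Let $l=r=5$, so that there are $N$ factor nodes, and let $N$ be divisible by $5$.
The idea is to let the graph generate its own disorder.
A linear system will have a bounded number of random-looking solutions, and each solution defines a diluted ferromagnet.

The \emph{shape} of $\pmb{x}\in\F_5^5$ is the list of multiplicities of its values.
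To each $\pmb{x}$ whose sum $\tau$ is $0$ or $1$, we assign one of three \emph{roles}.
The table gives the role and the number of tuples of each shape.
\begin{center}
\begin{tabular}{l|rl|rl}
shape & \multicolumn{2}{c|}{$\tau=0$} & \multicolumn{2}{c}{$\tau=1$}\\\hline
$(5)$ & 5 & neutral & 0 & \\
$(4,1)$ & 0 & & 25 & neutral\\
$(3,2)$ & 0 & & 50 & bond\\
$(3,1,1)$ & 200 & bond & 100 & neutral\\
$(2,2,1)$ & 300 & ground & 150 & bond\\
$(2,1,1,1)$ & 0 & & 300 & ground\\
$(1,1,1,1,1)$ & 120 & neutral & 0 &
\end{tabular}
\end{center}
Adding a constant to all five entries preserves the sum and the shape, which makes the counts easy to check.
For both values of $\tau$, the roles neutral, bond and ground have frequencies $1/5$, $8/25$ and $12/25$.

Let $[x]\in\{0,\dots,4\}$ be the representative of $x\in\F_5$, and put
\begin{equation*}
w(\pmb{x}):=|\{(j,k):x_j\ne x_k\}|+\sum_{j=1}^5[x_j]
\end{equation*}
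where the pairs are ordered.
The alphabet consists of the $20$ triples $(\tau,x,s)\in\{0,1\}\times\F_5\times\{0,1\}$.
The factor $f_*$ equals $2^{w(\pmb{x})}$ if the following conditions hold, and $0$ otherwise.
\begin{enumerate}
\item $\tau_1=\dots=\tau_5=x_1+\dots+x_5$ in $\F_5$.
\item If $\pmb{x}$ is a bond, then $s_1=\dots=s_5$.
\item If $\pmb{x}$ is a ground, then $s_1=\dots=s_5=0$.
\end{enumerate}
It is symmetric and integer valued.
Let $\zeta$ be the unique root of $8\zeta^{16}-25\zeta+5$ in $[0,1]$, and let
\begin{equation*}
\kappa:=\tfrac45\zeta^4-3\zeta^5.
\end{equation*}
\begin{theorem}\label{thm:trans}
As $N\to\infty$ through multiples of $5$, the factor $f_*$ on the $(5,5)$-regular ensemble satisfies~\eqref{eq:RS}.
Its quenched growth rate is $2^{26+\kappa}$, and $Z^{1/N}$ converges to this number in probability.
The number is transcendental.
It is therefore smaller than $\lambda(f_*)$, and differs from the value of $\Phi$ at every homogeneous BP fixed point of every rational factor.
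\end{theorem}

The proof rests on three lemmas.
Call $\pmb{x}\in\F_5^N$ a \emph{solution} if all factor nodes see the same sum $\tau\in\{0,1\}$.
A solution gives each factor node a role.
The bonds join the variable nodes into \emph{clusters}, and a cluster is \emph{free} if it touches no ground.
Let $\mathrm{fr}(\pmb{x})$ be the number of free clusters.
On a connected graph, summing over $s$ gives
\begin{equation}\label{eq:W}
Z=\sum_{\text{solutions }\pmb{x}}2^{W(\pmb{x})},\qquad W(\pmb{x}):=\mathrm{fr}(\pmb{x})+\sum_aw(\pmb{x}_{\partial a}).
\end{equation}

Fix $k\in\{1,2\}$ and $\pmb{\tau}\in\{0,1\}^k$.
A $k$-tuple of solutions with sums $\pmb{\tau}$ has a factor type $u$ on the set $R$ of $5$-tuples over $\F_5^k$ with sum $\pmb{\tau}$.
Let $\mu^*$ be uniform on $R$, and call $u$ \emph{central} if $\|u/N-\mu^*\|_2\le N^{-1/3}$.
Call the tuple \emph{independent} if its members and the all-one vector are linearly independent.
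We write w.h.p.\ for ``with probability tending to one.''
\begin{lemma}\label{lem:first}
There are constants $\alpha,\delta,C>0$ such that
\begin{equation}\label{eq:gauss}
\E[N(v,u)]\le CN^{-(|R|-1)/2}e^{-\alpha N\|u/N-\mu^*\|_2^2}
\end{equation}
whenever $\|u/N-\mu^*\|_2\le\delta$.
The sum over these types is $O(1)$.
W.h.p., the graph is connected and every independent tuple has a central type.
\end{lemma}
First moment estimates of this kind for regular matrices modulo a prime are due to Huang~\cite{huang} and M\'esz\'aros~\cite{meszaros}.
We prove the version needed here.
\begin{lemma}\label{lem:weight}
W.h.p., every nonconstant solution has $W(\pmb{x})=(26+\kappa+o(1))N$, and its largest free cluster has size $o(N)$.
\end{lemma}
\begin{lemma}\label{lem:tie}
For every fixed $L$, w.h.p.\ any two distinct nonconstant solutions satisfy $|W(\pmb{x})-W(\pmb{x}')|>L$.
\end{lemma}
The three lemmas and Theorem~\ref{thm:trans} are proved in Appendices~\ref{apdx:first} to~\ref{apdx:trans}.

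\begin{remark}
Theorem~8 of~\cite{mori} is not contradicted.
Its hypothesis is that the quenched free energy equals a maximum over fixed points of density evolution.
Theorem~\ref{thm:trans} shows that this hypothesis cannot be replaced by~\eqref{eq:RS}, even if the conclusion is weakened to allow any homogeneous fixed point on any alphabet with rational weights.
\end{remark}

\section{Conclusion}
For degrees $l,r\ge2$ other than $l=r=2$, algebraicity is the only restriction on the annealed growth rate of a rational factor.
The same holds for CSPs on connected regular protographs, and up to an integer multiple for CSPs on regular ensembles.
A quenched growth rate can be transcendental even when the Gibbs distribution is replica symmetric.
Our example of this uses hard constraints and sizes divisible by $5$, and we make no such claim for positive factors.

\begin{thebibliography}{99}
\bibitem{vontobel} P. O. Vontobel, ``Counting in graph covers: A combinatorial characterization of the Bethe entropy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
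\bibitem{mori} R. Mori, ``Connection between annealed free energy and belief propagation on random factor graph ensembles,'' arXiv:1102.3132, 2011.
\bibitem{dmss} A. Dembo, A. Montanari, A. Sly, and N. Sun, ``The replica symmetric solution for Potts models on $d$-regular graphs,'' arXiv:1207.5500, 2012.
\bibitem{lind} D. Lind, ``The entropies of topological Markov shifts and a related class of algebraic integers,'' \emph{Ergodic Theory Dynam. Systems}, vol.~4, 1984.
\bibitem{hm} M. Hochman and T. Meyerovitch, ``A characterization of the entropies of multidimensional shifts of finite type,'' \emph{Ann. of Math.}, vol.~171, 2010.
\bibitem{lp} X. Liu and O. Pikhurko, ``Hypergraph Tur\'an densities can have arbitrarily large algebraic degree,'' \emph{J. Combin. Theory Ser. B}, vol.~161, 2023.
\bibitem{shannon} ``Shannon capacity of finite graphs: From finite codes to product laws,'' arXiv:2612.24294, 2026, Sec.~21.
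\bibitem{cp} A. Coja-Oghlan and W. Perkins, ``Belief propagation on replica symmetric random factor graph models,'' arXiv:1603.08191, 2016.
\bibitem{cwz} Z. Chen, C. Wang, and X. Zhang, ``Zero-freeness for random regular graphs up to the replica symmetry breaking threshold,'' arXiv:2610.40510, 2026.
\bibitem{gsv} A. Galanis, D. \v{S}tefankovi\v{c}, and E. Vigoda, ``Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region,'' \emph{J. ACM}, vol.~62, 2015.
\bibitem{bowen} L. Bowen, ``Non-abelian free group actions: Markov processes, the Abramov--Rohlin formula and Yuzvinskii's formula,'' \emph{Ergodic Theory Dynam. Systems}, vol.~30, 2010.
\bibitem{huang} J. Huang, ``Invertibility of adjacency matrices for random $d$-regular graphs,'' \emph{Duke Math. J.}, vol.~170, 2021.
\bibitem{meszaros} A. M\'esz\'aros, ``The distribution of sandpile groups of random regular graphs,'' \emph{Trans. Amer. Math. Soc.}, vol.~373, 2020.
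\bibitem{yfw} J. S. Yedidia, W. T. Freeman, and Y. Weiss, ``Constructing free-energy approximations and generalized belief propagation algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{baker} A. Baker, \emph{Transcendental Number Theory}. Cambridge Univ. Press, 1975.
\end{thebibliography}

\appendices
\section{Proofs of Lemmas~\ref{lem:norm} and~\ref{lem:alg}}\label{apdx:basic}
\emph{Lemma~\ref{lem:norm}.}
For every distribution $\nu$,
\begin{equation*}
-\frac1p\Ent(\nu)=\max_{a\ge0,\ \|a\|_p\le1}\sum\nu\log a
\end{equation*}
and the only maximizer is $a=\nu^{1/p}$.
Insert this in~\eqref{eq:ann}, exchange the maxima, and use $\max_\mu\{\Ent(\mu)+\sum\mu\log g\}=\log\sum g$.
This gives $\lambda(f)=\rho(f)^{l/r}$.
It also shows that the optimal $\nu$ are exactly the vectors $a^p$ with $a\ge0$ optimal for $\rho(f)$.
Using one vector for each marginal gives~\eqref{eq:J}.

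The square $Z^2$ is the partition function of $f\otimes f$ on the alphabet $\X^2$.
For random $X,X'\in\X^r$,
\begin{align*}
\Ent(X,X')&=\Ent(X)+\Ent(X'\mid X),\\
\Ent(X_j,X'_j)&\ge\Ent(X_j)+\Ent(X'_j\mid X).
\end{align*}
Applying~\eqref{eq:J} to the law of $X$ and to the conditional laws of $X'$ gives $\bar\rho(f\otimes f)\le\bar\rho(f)^2$.
For positive tight $f$, it follows that $\E[Z^2]\le e^{o(N)}\E[Z]^2$.
By the Paley--Zygmund inequality, $Z\ge\E[Z]/2$ with probability at least $e^{-o(N)}$.
Exchanging two edges changes $\log Z$ by $O(1)$.
By Azuma's inequality, $|\log Z-\E\log Z|>\epsilon N$ has exponentially small probability for each $\epsilon>0$.
Hence $\E\log Z\ge\log\E[Z]-o(N)$, and Jensen's inequality completes the proof.

\emph{Lemma~\ref{lem:alg}.}
By the Tarski--Seidenberg theorem, a finite set of reals defined by a first-order formula with rational coefficients consists of algebraic numbers.
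This applies to $\{\rho(f)\}$, since $p$ is rational.
It also applies to the set of real critical values of a rational function over $\Q$, which is semialgebraic and null by Sard's theorem, and hence finite.
The function $\Phi^r$ is such a rational function.

\section{Proof of Lemma~\ref{lem:two}}\label{apdx:two}
We first find the nonnegative maximizers for $\bar\rho(f_0,h_0)$.
Let $\alpha_j$ and $\beta_j$ be the averages of $a_j$ on the two halves.
Jensen's inequality gives $\alpha_j^p+\beta_j^p\le1$, and H\"older's inequality gives
\begin{equation*}
\prod_j\alpha_j+\prod_j\beta_j\le\prod_j(\alpha_j^r+\beta_j^r)^{1/r}\le1.
\end{equation*}
The left side is the objective.
Since $r>p$, it equals $1$ only if all $a_j$ equal $1_{\X_1}$ or all equal $1_{\X_2}$.

Define a map $T$ on tuples $(y_1,\dots,y_r)$.
Its $j$th component is $g/(\sum hg^l)^{1/l}$, where $g$ is the left side of the first equation in~\eqref{eq:lag}.
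It is smooth in all arguments near $(f_0,h_0)$ and $e_k:=(1_{\X_k},\dots,1_{\X_k})$.
At $(f_0,h_0)$, the function $g$ takes the values $\prod_{i\ne j}\alpha_i$ and $\prod_{i\ne j}\beta_i$ on the two halves, where now $a_i=y_i^{l-1}$.
At distance $\epsilon$ from $e_k$, the ratio of the smaller value to the larger is $O(\epsilon^{(l-1)(r-1)})$.
So $T$ fixes $e_k$ and has derivative zero there.

Choose $\delta$ and then $\mathcal{U}$ so small that, for $(f,h)\in\mathcal{U}$, the map $T$ is a contraction from the closed $\delta$-ball around $e_k$ into its interior.
For symmetric $f$, it preserves tuples with equal components, so its unique fixed point in the ball has equal components.
This proves the first claim.

By compactness, after shrinking $\mathcal{U}$, every nonnegative maximizer for $\bar\rho(f,h)$ has $(y_1,\dots,y_r)$ in one of the two balls.
By~\eqref{eq:lag} it is a fixed point of $T$, which proves the second claim.

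\section{Proof of Theorem~\ref{thm:all}}\label{apdx:all}
Necessity is Lemma~\ref{lem:alg}.
Let $\lambda>0$ be algebraic and $c:=\lambda^{r/l}$.
It suffices to find positive rational $f$ and $h$, with $f$ symmetric, such that $\rho(f,h)=\bar\rho(f,h)=c$.
We can then replace $(f,h)$ by $(d^{-r}f,d^lh)$ for an integer $d$ which makes $d^lh$ integer valued, copy the symbols, and apply Lemma~\ref{lem:norm}.

\subsection{The number field}
Choose rationals $q_1,q_2$ such that $q_1-(t-q_2)^2$ is positive at $t=c$ and negative at every other real conjugate of $c$.
Let $\theta$ be its value at $c$.
Multiplying $\theta$ by a positive integer if necessary, we may assume that it is not a square in $\Q(c)$.
The field $K:=\Q(c,\sqrt\theta)$ has exactly two real embeddings $\sigma_1,\sigma_2$, and both fix $c$.
Its other embeddings $\sigma_3,\dots,\sigma_n$ form $s$ complex conjugate pairs.
Through these embeddings, $K$ is dense in $K\otimes\mathbb{R}=\mathbb{R}^2\times\mathbb{C}^s$.

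\subsection{The starting model}
Let $B\subset\mathbb{C}$ be a finite set which contains $\{0,\dots,l\}+\mathrm{i}\{0,\dots,l\}$ and is invariant under multiplication by $(l+1)$th roots of unity.
Then $\sum_{z\in B}z^j\bar z^k=0$ whenever $j\ne k$ and $j+k\le l$.
Let
\begin{equation*}
\X:=\{1,2\}\times\{1,\dots,l+1\}\times B^s
\end{equation*}
with halves given by the first coordinate.
For small $\eta>0$, put $t(1,j,z):=1-\eta j$ and $t(2,j,z):=\eta j$, and
\begin{equation*}
f_\eta(\pmb{x}):=\prod_{j=1}^rt(x_j)+\prod_{j=1}^r(1-t(x_j)).
\end{equation*}
This factor is positive and tends to $f_0$ as $\eta\to0$.
Fix $\eta$ with $(f_\eta,h_0)\in\mathcal{U}$.

Let $w_1,w_2$ be the two solutions given by Lemma~\ref{lem:two}.
Swapping the halves exchanges them, so they have the same constant $c_*$.
They are linearly independent since $\delta<1/2$, and by~\eqref{eq:bp} they lie in the span of $t$ and $1-t$.
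Let $w_3,\dots,w_n$ be the $s$ complex coordinates on $\X$ and their conjugates, indexed so that conjugate embeddings correspond to conjugate functions.
These functions have three properties.

(P1) The monomials of degree $l$ in $w_1,\dots,w_n$ are linearly independent on $\X$, and so are those of degree $l-1$.
Indeed, a nonzero form in these functions is a nonzero polynomial of degree at most $l$ in $t$ and the real and imaginary parts of the coordinates.
It cannot vanish on a grid with $l+1$ points on each side.

(P2) For $k\ge3$, we have $\sum h_0w_k^l=0$ and
\begin{equation*}
f_\eta[\,\cdot\,,h_0w_k^{l-1},\dots,h_0w_k^{l-1}]=0.
\end{equation*}

(P3) If $l\ge3$, the sums $G_{jk}:=\sum h_0w_j^{l-1}w_k$ vanish for $j\ne k$ unless $\{j,k\}=\{1,2\}$, and $G_{12}=G_{21}$.

The vanishing sums in (P2) and (P3) come from summation over $B$.
The equality $G_{12}=G_{21}$ comes from swapping the halves.

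\subsection{A real solution of all conjugate equations}
Let $\epsilon\to0$.
Put $\epsilon_1=\epsilon_2:=1$, and $\epsilon_k:=\epsilon$ for $k\ge3$.
By density, choose $y:\X\to K$ such that
\begin{equation*}
w'_k:=\epsilon_k\sigma_k(y)=w_k+o(1),\qquad k=1,\dots,n.
\end{equation*}

We first choose $h$.
For $k\ge3$, require $\sum h(w'_k)^l=\epsilon^l$.
For every other monomial $Q$ of degree $l$, require $\sum hQ(w')=\sum h_0Q(w)$.
By (P1), the matrix of this linear system tends to a matrix of full row rank.
By (P2), $h_0$ solves the system up to $o(1)$.
Hence there is a solution $h=h_0+o(1)$.
Complex conjugation permutes the equations, so we may replace $h$ by its real part.
In particular,
\begin{equation}\label{eq:conj1}
\sum h\,\sigma_k(y)^l=1,\qquad k=1,\dots,n.
\end{equation}

Next put $\xi_k:=h(w'_k)^{l-1}$ and
\begin{equation*}
\gamma_k:=\frac{c_*}{c}\,\sigma_k(c)\,\epsilon_k^{(l-1)(r-1)-1}.
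\end{equation*}
Then $\gamma_1=\gamma_2=c_*$, and $\gamma_k\to0$ for $k\ge3$.
We look for a symmetric tensor $g=f_\eta+o(1)$ with
\begin{equation}\label{eq:conj2}
g[\,\cdot\,,\xi_k,\dots,\xi_k]=\gamma_kw'_k,\qquad k=1,\dots,n.
\end{equation}
By (P1), the limits of $\xi_1,\dots,\xi_n$ are linearly independent.
Extend them to a basis of $\mathbb{C}^\X$ by fixed vectors $\xi_j$, $j>n$.
For small $\epsilon$, the $\xi_j$ form a basis, in which~\eqref{eq:conj2} prescribes the entries
\begin{equation*}
g[\xi_j,\xi_k,\dots,\xi_k]=\gamma_k\sum\xi_jw'_k
\end{equation*}
for all $j$ and all $k\le n$.

If $r\ge3$, different pairs $(j,k)$ give different multisets of indices, so the prescriptions do not conflict.
If $r=2$, then $l\ge3$, and the only possible conflicts are between $(j,k)$ and $(k,j)$ with $j\ne k$ and $j,k\le n$.
By the choice of $h$, the two values are $\gamma_kG_{jk}$ and $\gamma_jG_{kj}$, which agree by (P3).

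Give all other entries the values they have for $f_\eta$.
By (P2) and the equations for $w_1,w_2$, the prescribed entries differ from those of $f_\eta$ by $o(1)$.
So $g=f_\eta+o(1)$.
Conjugation again permutes the equations, so we may take $g$ real.

Fix $\epsilon$ so small that $g$ and $h$ are positive, $(g,h)\in\mathcal{U}$, and $\|\sigma_k(y)-1_{\X_k}\|_\infty<\delta$ for $k=1,2$.
Put $f:=(c/c_*)g$.
By~\eqref{eq:conj1} and~\eqref{eq:conj2}, each pair $(\sigma_k(y),\sigma_k(c))$ solves~\eqref{eq:bp} for $(f,h)$.

\subsection{A rational solution}
Keep $y$ fixed.
Take as unknowns $h$ and the symmetric tensor $F(\pmb{x}):=f(\pmb{x})\prod_jh(x_j)$.
Equation~\eqref{eq:bp} becomes the linear system
\begin{equation*}
F[\,\cdot\,,y^{l-1},\dots,y^{l-1}]=chy,\qquad\sum hy^l=1
\end{equation*}
with coefficients in $K$.
Expanding the coefficients in a $\Q$-basis of $K$ turns it into a linear system over $\Q$.
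The matrix of the embeddings on this basis is invertible.
So the real solutions of the rational system are exactly the real pairs $(F,h)$ which solve all $n$ conjugate systems.

We have found one such pair, and hence there are rational solutions arbitrarily close to it.
A sufficiently close one gives positive rational $f$ and $h$ with $((c_*/c)f,h)\in\mathcal{U}$.
Both $\sigma_1(y)$ and $\sigma_2(y)$ solve~\eqref{eq:bp} for $(f,h)$ with constant $c$.
Lemma~\ref{lem:two} now yields $\rho(f,h)=\bar\rho(f,h)=c$.

\section{Proof of Proposition~\ref{prop:even}}\label{apdx:even}
Write $\lambda=\lambda(f)$.
For real $y$ with $\sum y=1$, let
\begin{equation*}
\Lambda(y):=\frac{f[y^{l-1},\dots,y^{l-1}]^l}{(\sum y^l)^{r(l-1)}}.
\end{equation*}
Since $l$ is even, $\sum y^l=\|y^{l-1}\|_p^p$, and so $0\le\Lambda(y)\le\rho(f)^l=\lambda^r$.
If $y$ has entries of both signs, the upper bound is strict, because $f>0$ and $l-1$ is odd.
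By the assumption, $\Lambda$ thus has a unique maximizer $y$.
Its entries are algebraic by the Tarski--Seidenberg theorem.
They generate a number field $K$ containing $\lambda^r$.

A real embedding of $K$ which fixes $\lambda^r$ maps $y$ to a maximizer, so it is the identity.
The nonreal embeddings which fix $\lambda^r$ come in pairs, and hence $[K:\Q(\lambda^r)]$ is odd.
Every real embedding of $\Q(\lambda^r)$ therefore extends to a real embedding $\sigma$ of $K$.
Then $\sigma(\lambda^r)=\Lambda(\sigma(y))\in[0,\lambda^r]$.

\section{Proofs of Theorems~\ref{thm:csp} and~\ref{thm:proto}}\label{apdx:csp}
\subsection{Regular ensembles}
Take the factor of Theorem~\ref{thm:all} and divide it by $d^r$ for a large integer $d$.
This gives a tight rational $f\le1$ with $\lambda(f)=\lambda/d^l$.
Let $\epsilon>0$, and let $n$ be a large multiple of all denominators of $f$.

For each multiset $\pmb{x}$, choose $S_{\pmb{x}}\subseteq\mathbb{Z}_n$ of size $nf(\pmb{x})$ whose indicator has all nontrivial normalized Fourier coefficients at most $\epsilon$ in modulus.
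A random set works for large $n$, by Hoeffding's inequality for sampling without replacement and a union bound.
On $\X\times\mathbb{Z}_n$, define the symmetric CSP factor
\begin{equation*}
f'((x_1,g_1),\dots,(x_r,g_r)):=1\{g_1+\dots+g_r\in S_{\pmb{x}}\}
\end{equation*}
and the field $h:=1/n$.
On vectors which do not depend on $g$, the form and the norm of $(f',h)$ agree with those of $f$.
Hence $\bar\rho(f',h)\ge\rho(f',h)\ge\rho(f)$.

Let $a_j=y_j^{l-1}\ge0$ attain $\bar\rho(f',h)$.
Below, $C$ denotes constants which do not depend on $n$ or $\epsilon$.
H\"older's inequality gives $\sum ha_j\le|\X|^{1/l}$.
Since $f'\le1$ and $\bar\rho(f',h)\ge\rho(f)$, equation~\eqref{eq:lag} gives $y_j\le C$ and $a_j\le C$.

Let $V(a)$ be the $L^2(h)$ distance from $a$ to the vectors which do not depend on $g$.
The map $y\mapsto y^{l-1}$ is Lipschitz on bounded sets, so $V(a_j)\le CV(y_j)$.
In the variable $g$, the left side of~\eqref{eq:lag} is a sum of $|\X|^{r-1}$ normalized convolutions.
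Each involves one indicator $1_{S_{\pmb{x}}}$ and the reflections of $r-1$ bounded functions $a_i(x_i,\cdot)$.
Parseval's identity gives $V(y_j)\le C\epsilon\max_iV(a_i)$.

For small $\epsilon$, these inequalities force $V(a_j)=0$ for all $j$.
Hence $\bar\rho(f',h)\le\bar\rho(f)=\rho(f)$.
So $f'$ is tight and $\rho(f')=n^{r/l}\rho(f)$, that is, $\lambda(f')=n\lambda/d^l$.
Taking $n=md^l$ proves Theorem~\ref{thm:csp}.

\subsection{Protograph ensembles}
We first prove algebraicity when $Z_{\rm B}>0$.
Let $b$ attain~\eqref{eq:ZB}.
Restrict variable $i$ to the support of $b_i$, and set $f_a$ to zero outside the support of $b_a$.
As in~\cite{yfw}, the Lagrange conditions on these supports give positive vectors $m_e$ on the edges with
\begin{equation*}
b_a\propto f_a\prod_{e\ni a}m_e,\qquad b_i^{l-1}\propto\prod_{e\ni i}m_e.
\end{equation*}
Put $\hat m_e:=b_i/m_e$ for $e\ni i$, so that $b_i\propto\prod_{e\ni i}\hat m_e$.
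Substitution in~\eqref{eq:ZB} gives
\begin{equation*}
Z_{\rm B}=\frac{\prod_af_a[(m_e)_{e\ni a}]\ \prod_i\sum_x\prod_{e\ni i}\hat m_e(x)}{\prod_e\sum_xm_e(x)\hat m_e(x)}.
\end{equation*}
The logarithmic derivatives of this rational function are differences of marginals, so they vanish.
Thus $Z_{\rm B}$ is a critical value, and it is algebraic as in Appendix~\ref{apdx:basic}.

For the converse, note that a tight factor $f'$ has $Z_{\rm B}=\lambda(f')^N$ on every $(l,r)$-regular graph with $N$ variable nodes.
For the upper bound, split each term $(l-1)\Ent(b_i)$ equally among the $l$ edges of $i$ and apply~\eqref{eq:J} at each factor node.
For the lower bound, use a symmetric maximizer of~\eqref{eq:ann} at every factor node.

Let $f'$ be the CSP factor of Theorem~\ref{thm:csp}, with growth rate $m\lambda$.
The number of edges of the protograph minus its number of nodes is $\chi:=N_0(l-1-l/r)>0$.
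So we can choose an edge whose removal leaves it connected.
Give each symbol a further coordinate $g\in\mathbb{Z}_k$.
Each factor node imposes $f'$ and requires its $r$ coordinates $g$ to be equal, except that it reads $g+1$ instead of $g$ on the chosen edge.

In any consistent $b$ which respects these constraints, the law of $g$ is the same at all nodes and is invariant under $g\mapsto g+1$.
It is therefore uniform.
The conditional distributions given $g$ form an arbitrary consistent family on a $k$-cover of the protograph.
By the chain rule for entropy,
\begin{equation*}
\log Z_{\rm B}=-\chi\log k+N_0\log(m\lambda).
\end{equation*}
The choice $m=m_0^\chi$ and $k=m_0^{N_0}$ gives $Z_{\rm B}=\lambda^{N_0}$.

\section{Proof of Lemma~\ref{lem:first}}\label{apdx:first}
The exponent of~\eqref{eq:count} at $\mu=u/N$ is $\Ent(\mu)-4\Ent(\nu)$.
Let $\nu^*$ be uniform on $\F_5^k$.
Since $|R|=5^{4k}$, the exponent equals $-D(\mu\|\mu^*)+4D(\nu\|\nu^*)$.
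The five coordinates are pairwise independent under $\mu^*$.
Bessel's inequality and convexity give
\begin{equation*}
\chi^2(\mu\|\mu^*)\ge\sum_j\chi^2(\mu_j\|\nu^*)\ge5\chi^2(\nu\|\nu^*).
\end{equation*}
So the quadratic part of the exponent at $\mu^*$ is at most $-\chi^2(\mu\|\mu^*)/10$.
In Stirling's formula, the powers of $N$ from the first and third coefficients of~\eqref{eq:count} cancel.
This proves~\eqref{eq:gauss}.
The types lie in a lattice of dimension $|R|-1$.
So the sum of~\eqref{eq:gauss} is $O(1)$, and the noncentral types contribute $o(1)$ to it.

Next we find all zeros of the exponent.
Any four coordinates determine the fifth, so
\begin{equation*}
\Ent(\mu)\le\frac45\sum_j\Ent(\mu_j)\le4\Ent(\nu).
\end{equation*}
Equality requires that all marginals equal $\nu$ and that any four coordinates are independent.
The Fourier transform then satisfies $|\hat\nu|=|\hat\nu|^4$, so $|\hat\nu|\in\{0,1\}$.
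If some nontrivial coefficient has modulus $1$, then $\nu$ is supported on an affine hyperplane.
Otherwise $\nu=\nu^*$ and $\mu=\mu^*$.

Fix a small $\delta'\in(0,1/5)$.
By compactness and Markov's inequality, w.h.p.\ every tuple either has a central type or has more than $(1-\delta')N$ of its values in one affine hyperplane.
Consider an independent tuple of the second kind.
Some linear combination of its members and the all-one vector is then nonzero and has support of size $j<\delta'N$.
All factor nodes see the same sum of this vector.
One of them misses the support, so this sum is zero.
Hence no factor node has exactly one socket in the support, and the support has at most $5j/2$ neighbors.
The expected number of such sets of size $j$ is at most
\begin{equation*}
\binom Nj\binom N{\lfloor5j/2\rfloor}\Big(\frac{5j}{2N}\Big)^{5j}\le\Big(\frac{Cj}N\Big)^{3j/2}.
\end{equation*}
For small $\delta'$, the sum over $1\le j<\delta'N$ is $o(1)$.
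So w.h.p.\ every independent tuple has a central type.

Finally, in a disconnected graph the indicator of a component is a nonconstant solution with $\tau=0$.
It takes only two values, so its type is not central.

\section{Proof of Lemma~\ref{lem:weight}}
Let $\mathbb{P}_u$ be the uniform distribution on pairs consisting of a graph and a tuple of solutions of type $u$.
To sample it, arrange the values of the variable nodes and the patterns of the factor nodes at random with the given counts, and match sockets of equal value uniformly.
The expected number of tuples of type $u$ with a given property is $\E[N(v,u)]$ times its $\mathbb{P}_u$-probability.
By Lemma~\ref{lem:first}, it suffices to prove the claims under $\mathbb{P}_u$, uniformly over central $u$, with $k=1$.

By pairwise independence, the mean of $w$ under $\mu^*$ is $20\cdot\frac45+5\cdot2=26$.
So $\sum_aw(\pmb{x}_{\partial a})=(26+o(1))N$.

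Explore the graph to a fixed depth from one or two random nodes.
In the limit we see one tree or two independent trees.
A factor node entered through a socket of value $x$ has a uniform pattern in $R$, conditioned on that value.
Roles are invariant under translation, so the law of its role does not depend on $x$.
Thus the roles on the tree are independent, with probabilities $1/5$, $8/25$ and $12/25$.
By Chebyshev's inequality, the frequency of each finite neighborhood converges in probability to its probability on the tree.

Consider the branch leaving a variable node through one socket.
The probability that the part of the cluster in this branch is finite and touches no ground satisfies
\begin{equation*}
\zeta=\tfrac15+\tfrac8{25}\zeta^{16}.
\end{equation*}
By convexity this equation has only one root in $[0,1]$, which is the $\zeta$ of the theorem.
A variable node lies in a finite free cluster with probability $\zeta^5$.
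A factor node is a bond of such a cluster with probability $\frac8{25}\zeta^{20}$.

For fixed $m$, all but $o(N)$ clusters with at most $m$ variables are trees.
In a tree cluster, the number of variables minus four times the number of bonds is one.
There are at most $N/m$ larger clusters.
Letting $m\to\infty$ after $N\to\infty$ gives
\begin{equation*}
\frac{\mathrm{fr}(\pmb{x})}N\to\zeta^5-4\cdot\tfrac8{25}\zeta^{20}=\zeta^5-4\zeta^4\big(\zeta-\tfrac15\big)=\kappa.
\end{equation*}

If a free cluster has more than $4m$ variables, its exploration meets at least $m$ factor nodes, and none of the first $m$ is a ground.
So the expected fraction of variables in such clusters is at most $(13/25)^m+o(1)$.
Hence the largest free cluster has size $o(N)$ in probability.

\section{Proof of Lemma~\ref{lem:tie}}
Put $\Delta:=W(\pmb{x})-W(\pmb{x}')$.

\subsection{Dependent pairs}
Here $\pmb{x}'=\alpha\pmb{x}+\beta\pmb{1}$ with $\alpha\ne0$ and $(\alpha,\beta)\ne(1,0)$.
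The sums satisfy $\tau'=\alpha\tau$ and both lie in $\{0,1\}$, so $\tau'=\tau$.
The shapes agree at every factor node, and hence so do the roles and the clusters.
If $u$ is the type of $\pmb{x}$, then
\begin{equation*}
\Delta=\sum_{\pmb{z}\in R}u(\pmb{z})\sum_{j=1}^5\big([z_j]-[\alpha z_j+\beta]\big).
\end{equation*}
Under $\mu^*$, the five inner terms are pairwise independent, have mean zero, and are not identically zero.
So their sum is not constant on $R$.

Given $\sum u=N$ and the integer $\Delta$, two coordinates of $u$ are therefore determined by the other $|R|-2$.
Summing~\eqref{eq:gauss} over the types with $|\Delta|\le L$ gives $O(N^{-1/2})$.
There are finitely many choices of $(\alpha,\beta)$.

\subsection{Independent pairs}
Fix the sums $(\tau,\tau')$.
Choose neutral tuples $\pmb{z}^{0},\pmb{z}^{1}$ of different shapes with sum $\tau$, and a neutral tuple $\pmb{z}'$ with sum $\tau'$.
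For $i=0,1$, let $\mathsf{L}_i$ be a list of the $25$ joint patterns
\begin{equation*}
(\pmb{z}^{i}+\beta\pmb{1},\ \pmb{z}'+\beta'\pmb{1}),\qquad\beta,\beta'\in\F_5.
\end{equation*}
In either list, each element of $\F_5^2$ occupies exactly five of the $125$ sockets.
Fix a permutation of the sockets which turns $\mathsf{L}_0$ into $\mathsf{L}_1$.

Divide the factor nodes into fixed blocks of $25$, ignoring a remainder.
A block is \emph{active} if it shows $\mathsf{L}_0$ or $\mathsf{L}_1$.
To \emph{flip} an active block, reattach its edges by the fixed permutation or by its inverse, so that it shows the other list.
This is an involution on triples (graph, $\pmb{x}$, $\pmb{x}'$), and it preserves the set of active blocks.

The factor nodes of an active block are neutral for both solutions, before and after a flip.
So a flip changes no cluster, and it preserves $W(\pmb{x}')$ and the sum of the terms $[x_j]$.
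The two neutral shapes have $0$ and $20$ unequal ordered pairs when $\tau=0$, and $8$ and $14$ when $\tau=1$.
Hence a flip from $\mathsf{L}_0$ to $\mathsf{L}_1$ changes $\Delta$ by a fixed nonzero integer.

Let $m:=\lfloor\sqrt N\rfloor$.
Under $\mathbb{P}_u$ with $u$ central, a block is active with probability tending to a positive constant, and two blocks are asymptotically independent.
By Chebyshev's inequality and Lemma~\ref{lem:first}, the expected number of pairs of central type with fewer than $m$ active blocks is $o(1)$.

For the other pairs of central type, flips of the first $m$ active blocks generate disjoint orbits of $2^m$ triples.
On an orbit, $\Delta$ is a nonconstant affine function of a binomial variable with parameters $m$ and $1/2$.
So only a fraction $O(m^{-1/2})$ of the orbit has $|\Delta|\le L$.
The flips change $u/N$ by $O(N^{-1/2})$, so all these orbits lie in the range of~\eqref{eq:gauss}.
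All graphs are equally likely, and the expected number of pairs in that range is $O(1)$.
Therefore the expected number of pairs of central type with $|\Delta|\le L$ is $o(1)$.
Lemma~\ref{lem:first} excludes the other independent pairs w.h.p.

\section{Proof of Theorem~\ref{thm:trans}}\label{apdx:trans}
Let $A$ be the $N\times N$ matrix over $\F_5$ which counts the edges between each factor node and each variable node.
Its row sums and column sums vanish.
Since $5$ divides $N$, the linear map $(\pmb{x},\tau)\mapsto A\pmb{x}-\tau\pmb{1}$ sends $\F_5^{N+1}$ into the vectors with coordinate sum zero.
Its kernel has dimension at least two.
The elements of the kernel with constant $\pmb{x}$ have $\tau=0$ and form a line.
After scaling $\tau$ into $\{0,1\}$, we see that every graph has a nonconstant solution.

The five constant solutions have $W\le21N$.
By Lemma~\ref{lem:first}, the number of solutions is bounded in probability.
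Lemma~\ref{lem:weight} and~\eqref{eq:W} now give $Z^{1/N}\to2^{26+\kappa}$ in probability.
On every graph $1\le Z\le C^N$ for a constant $C$, so $\frac1N\E[\log Z]$ converges as well.

By Lemma~\ref{lem:tie}, w.h.p.\ a single nonconstant solution has Gibbs probability $1-o(1)$.
Given this solution, the symbols at two variable nodes are independent unless the nodes lie in the same free cluster.
By Lemma~\ref{lem:weight}, there are $o(N^2)$ such pairs.
This proves~\eqref{eq:RS}.

The polynomial $8t^{16}-25t+5$ is irreducible over $\Q$, by Eisenstein's criterion at $5$.
If $\kappa$ were rational, $\zeta$ would satisfy a rational equation of degree five.
So $\kappa$ is algebraic and irrational.
The Gelfond--Schneider theorem states that $\alpha^\beta$ is transcendental when $\alpha\ne0,1$ is algebraic and $\beta$ is algebraic and irrational~\cite{baker}.
Hence $2^{26+\kappa}$ is transcendental.
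The last sentence of the theorem follows from Lemma~\ref{lem:alg} and Jensen's inequality.

\end{document}
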